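# Fully Adaptive DP-SGD Is a Statistical Query Algorithm, with Applications to Differentially Private Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Rényi privacy filters let differentially private stochastic gradient descent (DP-SGD) change its noise, batch size, clipping and model during training, at no extra privacy cost. They turn one algorithm into a very large family of algorithms.

However, it is not known what this family can learn. SGD without privacy can emulate any efficient learner, and privacy without SGD can learn any finite class from logarithmically many records. Existing lower bounds for noisy sums require that records are not reused, or that the noise exceeds the sampling error. DP-SGD meets neither requirement.

In this paper, we show that every filtered DP-SGD run on $n$ i.i.d. records can be simulated with $O(n^2\log|\mathcal X|)$ statistical queries, where $\mathcal X$ is the set of possible records. We assume a constant budget and a constant floor on the noise multiplier of subsampled steps. The number of steps, the model size and the adaptation policy are arbitrary. It follows that DP-SGD needs $\tilde\Theta(\sqrt d)$ records to find one relevant feature among $d$, and $\tilde\Theta(2^{d/2})$ records to learn parities. Other private algorithms need exponentially fewer. For agnostic learning under a known input distribution, one gradient step on fixed features matches every adaptive run, up to a logarithmic factor at constant accuracy.

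## 1. Introduction

Most private deep learning uses DP-SGD (Abadi et al., 2016), which reads the data only through noisy sums of clipped per-example gradients. Feldman and Zrnic (2021) and Lécuyer (2021) proved that the Rényi Differential Privacy (RDP) costs of these sums add up even when they are chosen adaptively. Lécuyer used this result to tune the noise and batch size during training, and proposed it as a basis for new training algorithms and architecture search. Later work has mostly sought tighter accounting for such algorithms. We ask what the best of them can learn.

No single ingredient of DP-SGD is a serious obstacle. SGD on a suitable network emulates any polynomial-time learner (Abbe and Sandon, 2020). Private algorithms learn any class of $m$ hypotheses from $O(\log m)$ records (Kasiviswanathan et al., 2011). Gaussian noise with additive accounting almost matches this bound when arbitrary low-sensitivity queries are allowed (Leeman and Manurangsi, 2025).

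A noisy sum does resemble a statistical query (SQ), and SQ algorithms have well-known limits. But the privacy noise can be far smaller than the sampling error, and the same records are queried any number of times. Such interaction can change the power of a privacy model completely. In the shuffle model, one round needs exponentially many records to learn parities agnostically (Cheu and Ullman, 2021), while two rounds can run any central algorithm (Beimel et al., 2020).

We prove that no such jump occurs for DP-SGD. Write $V^P$ for the law of a whole run on $n$ records drawn from $P$. Our main theorem states that, for every reference distribution $Q$, there is a single random function $f:\mathcal X\to[-1,1]$ such that

$$
\mathrm{TV}(V^P,V^Q)^3\le 11\,(e^\rho-1)\,n^2\;\mathbb E\big(\mathbb E_Pf-\mathbb E_Qf\big)^2\qquad\text{for all }P .
$$

Here $\rho$ is proportional to the filter's budget. Thus any change of distribution that the run can detect is visible to one statistical query at scale $1/n$. The proof replaces the records one at a time. Its new ingredient is a cutoff of the Gaussian noise, built from reverse hypercontractivity, that controls each replacement whatever the other records are.

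We use this inequality to simulate DP-SGD with statistical queries and with local privacy. We then give two applications to deep learning: nearly tight sample complexities for finding relevant features, and a setting in which all adaptivity together is worth at most a logarithmic factor.

## 2. Privacy Background

Records lie in a finite set $\mathcal X$. We write $Pf=\sum_xP(x)f(x)$, and $|\cdot|$ for the Euclidean norm. Logarithms are natural.

### 2.1 Rényi Differential Privacy

**Definition.** A mechanism is $(\alpha,\epsilon)$-RDP if adding or removing a record changes its output law by at most $\epsilon$ in the Rényi divergence $D_\alpha$ (Mironov, 2017). A DP-SGD step with Poisson sampling rate $q$ and noise multiplier $\sigma$ is charged (Mironov et al., 2019)

$$
\epsilon_\alpha(q,\sigma)=D_\alpha\big((1-q)\mathcal N(0,\sigma^2)+q\,\mathcal N(1,\sigma^2)\,\big\|\,\mathcal N(0,\sigma^2)\big).
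$$

In particular, $\epsilon_2(q,\sigma)=\log\big(1+q^2(e^{1/\sigma^2}-1)\big)$.

**Filters and odometers.** An order-$\alpha$ filter admits a step only if the total charge stays within a budget $\epsilon_{\rm RDP}$. The filter over the Rényi curve of Lécuyer (2021), with target $(\epsilon,\delta)$, admits a step if the total charge at some order $\alpha$ stays within $\epsilon-\log(1/\delta)/(\alpha-1)$. We use only these admission rules. An odometer tracks the total charge without fixing a limit in advance.

### 2.2 Statistical Queries and Local Privacy

An SQ algorithm with tolerance $\zeta$ adaptively chooses functions $f:\mathcal X\to[-1,1]$, and for each one receives an arbitrary number within $\zeta$ of $Pf$ (Kearns, 1998).

In a *local protocol*, each user holds an independent record from $P$ and sends one message. The message is produced by a $1$-DP randomizer, which may depend on earlier messages.

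### 2.3 Two Gaussian Inequalities

Let $X,Z$ be independent standard Gaussian vectors. Write $\|F\|_s=(\mathbb E|F(X)|^s)^{1/s}$ for $s\ne0$, and $T_cF(x)=\mathbb EF(cx+\sqrt{1-c^2}\,Z)$. Both of the following facts hold in every dimension.

**Hypercontractivity** (Nelson, 1973). If $Y=cX+\sqrt{1-c^2}\,Z$ with $|c|<1$, then

$$
\mathbb E|F(X)G(Y)|\le\|F\|_{1+|c|}\,\|G\|_{1+|c|}. \tag{1}
$$

**Reverse hypercontractivity** (Borell, 1982). If $F\ge0$, $s'<0<s<1$ and $0\le c\le\sqrt{(1-s)/(1-s')}$, then

$$
\|T_cF\|_{s'}\ge\|F\|_s. \tag{2}
$$

## 3. DP-SGD under a Privacy Filter

### 3.1 The Adaptive DP-SGD Setup

Algorithm 1 describes the interaction between an analyst $A$ and the data. Answers are rescaled so that the noise has unit variance. The number of rounds $k$ and the dimension $p$ are arbitrary, and the analyst is computationally unbounded.

> **Algorithm 1.** $\mathrm{AdaptiveSGD}(A,k,n,P)$
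>
> Draw $x_1,\dots,x_n$ independently from $P$, and draw the random seed $\omega$ of $A$.
>
> For $t=1,\dots,k$:
>
> 1. From $(\omega,v_1,\dots,v_{t-1})$, $A$ chooses $g_t:\mathcal X\to\mathbb R^p$ and $q_t\in[0,1]$.
> 2. Draw independent $B_{t1},\dots,B_{tn}\sim\mathrm{Bernoulli}(q_t)$ and $\xi_t\sim\mathcal N(0,I_p)$.
> 3. $A$ receives $v_t=\sum_iB_{ti}\,g_t(x_i)+\xi_t$.
>
> Output the view $(\omega,v_1,\dots,v_k)$, whose law is denoted $V^P$.

In DP-SGD, $g_t$ is the clipped gradient divided by the standard deviation of the noise, so that $|g_t|\le1/\sigma_t$. A refused step, or a step after training has stopped, has $q_t=0$. Noisy counts of correct predictions, which drive the policies of Lécuyer (2021), are also steps of this form. The trained model and all checkpoints are functions of the view.

Define

$$
c_t(x)=\log\Big(1+q_t^2\big(e^{10|g_t(x)|^2}-1\big)\Big).
$$

This is the order-2 charge that record $x$ would incur with a tenth of the noise variance. We call the analyst **$\rho$-bounded** if $\sum_tc_t(x)\le\rho$ for every record, seed and sequence of answers. Throughout, $\rho>0$ and

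$$
\chi=e^\rho-1 .
$$

Section 3.3 shows that the usual filters enforce this condition.

### 3.2 Rényi Differential Privacy Analysis

We would like to compare $V^P$ and $V^Q$ by replacing records one at a time. When all other records come from $Q$, the queries carry no knowledge of $P$, and one replacement is easy to bound. Midway through the replacements, the queries may already be adapted to $P$.

The next lemma removes this circularity. It discards part of the noise distribution so that the effect of one replacement is bounded *pointwise*. We will need to bound the discarded mass only under $Q$.

Let $\gamma_s$ be the density of $\mathcal N(0,sI)$. Write a standard Gaussian vector as $\xi=\xi'+\xi''+\xi'''$, where the three terms are independent centered Gaussians with variances $\frac12$, $\frac1{10}$ and $\frac25$ per coordinate.

**Lemma 1 (Noise Cutoff).** *Let $\nu$ be a finitely supported signed measure on a Euclidean space, and let $W=(\nu*\gamma_{1/10})/\gamma_{1/10}$. For every $\tau>0$ there is a function $\Psi$ with values in $[0,1]$ such that, for all $r$,*

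$$
\big|\big(\nu*(\Psi\gamma_1)\big)(r)\big|\le\tau\,\gamma_1(r), \tag{3}
$$

$$
1-\Psi(r)\le\tau^{-2}\,\mathbb E\big[W(\xi'')^2\mid\xi=r\big]. \tag{4}
$$

*Proof.* With $Z$ standard Gaussian, define

$$
a(u)=\mathbb E\,W\Big(\tfrac15u+\tfrac{\sqrt2}5Z\Big)^2,\qquad S=\{u:a(u)\le\tau^2\},\qquad \Psi(r)=\Pr[\xi'\in S\mid\xi=r].
$$

The function $W$ is a finite linear combination of exponentials of linear functions, so its positive Gaussian moments are finite.

Fix $r$. Conditionally on $\xi=r$,

$$
\xi'=\tfrac12r+\tfrac12X,\qquad \xi''=\tfrac1{10}r+\tfrac3{10}Y,
$$

where $X,Y$ are jointly Gaussian standard vectors with cross-covariance $-\frac13I$. Put $w(z)=W(\frac1{10}r+\frac3{10}z)$. Since

$$
\tfrac15\xi'+\tfrac{\sqrt2}5Z=\tfrac1{10}r+\tfrac3{10}\Big(\tfrac13X+\tfrac{\sqrt8}3Z\Big),
$$

we have $a(\xi')=T_{1/3}(w^2)(X)$. The mean of this variable is $\|w\|_2^2=\mathbb E[W(\xi'')^2\mid\xi=r]$. Markov's inequality gives (4).

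To prove (3), note that $\Psi\gamma_1=(\mathbf 1_S\gamma_{1/2})*\gamma_{1/10}*\gamma_{2/5}$. Convolving $\nu$ with the middle factor gives

$$
\big(\nu*(\Psi\gamma_1)\big)(r)=\gamma_1(r)\;\mathbb E\big[\mathbf 1_S(\xi')\,W(\xi'')\mid\xi=r\big].
$$

By (1) with $c=-\frac13$, the conditional expectation is at most $\Psi(r)^{3/4}\|w\|_{4/3}$ in absolute value. If $w=0$ we are done.

Otherwise, apply (2) to $F=w^2$ with $c=\frac13$, $s=\frac23$ and $s'=-\frac23$. This is allowed because $\frac19\le\frac15$, and it yields

$$
\mathbb E\big[\big(T_{1/3}(w^2)(X)\big)^{-2/3}\big]\le\|w\|_{4/3}^{-4/3}.
$$

By Markov's inequality,

$$
\Psi(r)=\Pr\big[T_{1/3}(w^2)(X)\le\tau^2\big]\le\tau^{4/3}\,\|w\|_{4/3}^{-4/3}.
$$

Hence $\Psi(r)^{3/4}\|w\|_{4/3}\le\tau$, which proves (3). ∎

**Theorem 1 (Reduction to One Query).** *Fix a $\rho$-bounded analyst, a sample size $n$ and a distribution $Q$. There is a distribution $\mathcal F_Q$ over functions $f:\mathcal X\to[-1,1]$ such that, for every $P$,*

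$$
\mathrm{TV}(V^P,V^Q)^3\le11\,\chi\,n^2\;\mathbb E_{f\sim\mathcal F_Q}(Pf-Qf)^2 .
$$

*Proof.* **Step 1: a random function that does not depend on $P$.** Run Algorithm 1 on $Q$, generating each noise vector as $\xi_t=\xi_t'+\xi_t''+\xi_t'''$. For $x\in\mathcal X$ define

$$
K(x)=\prod_{t=1}^k\Big(1-q_t+q_t\exp\big(10\langle g_t(x),\xi_t''\rangle-5|g_t(x)|^2\big)\Big).
$$

The pair $(g_t,q_t)$ is fixed before $\xi_t''$ is drawn. Given the past, the $t$-th factor therefore has mean $1$ and second moment $e^{c_t(x)}$. Taking conditional expectations from the last round to the first gives

$$
\mathbb EK(x)=1,\qquad \mathbb E\big[K(x)^2e^{-\sum_tc_t(x)}\big]=1 .
$$

This is the RDP filter argument at order 2. Since the analyst is $\rho$-bounded,

$$
\operatorname{Var}K(x)\le\chi\qquad\text{for every }x. \tag{5}
$$

Now fix $P$, and let $\Gamma=\mathbb E(PK-QK)^2$.

**Step 2: the density of the view.** Fix the seed and a sequence of answers $v\in\mathbb R^{kp}$. Together they determine every $g_t$ and $q_t$. Let $\kappa_{v,x}$ be the law of $(B_tg_t(x))_{t\le k}$ for independent $B_t\sim\mathrm{Bernoulli}(q_t)$, and let $\kappa_{v,P}=\sum_xP(x)\kappa_{v,x}$.

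Given the seed, the joint density of the records, sampling bits and answers is

$$
\prod_iP(x_i)\;\prod_{t,i}q_t^{B_{ti}}(1-q_t)^{1-B_{ti}}\;\prod_t\gamma_1\Big(v_t-\sum_iB_{ti}\,g_t(x_i)\Big). \tag{6}
$$

Summing over records and bits with $v$ fixed shows that the answers have density

$$
\lambda_P(v)=\big(\kappa_{v,P}^{*n}*\gamma_1\big)(v).
$$

Apply Lemma 1 to $\nu_v=\kappa_{v,P}-\kappa_{v,Q}$, and call the resulting functions $W_v$ and $\Psi_v$. Their explicit formulas are jointly measurable in the seed, $v$ and $r$. The product defining $K(x)$ is exactly $(\kappa_{v,x}*\gamma_{1/10})/\gamma_{1/10}$ evaluated at $\xi''$. In the run of Step 1 we thus have

$$
W_v(\xi'')=PK-QK. \tag{7}
$$

**Step 3: replacing the records.** For $0\le j\le n$, let

$$
u_j(v)=\big(\kappa_{v,P}^{*j}*\kappa_{v,Q}^{*(n-j)}*(\Psi_v\gamma_1)\big)(v).
$$

Then $u_0\le\lambda_Q$ and $u_n\le\lambda_P$. By (3),

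$$
\begin{aligned}
|u_j(v)-u_{j-1}(v)|&=\Big|\big(\kappa_{v,P}^{*(j-1)}*\kappa_{v,Q}^{*(n-j)}*\nu_v*(\Psi_v\gamma_1)\big)(v)\Big|\\
&\le\tau\,\big(\kappa_{v,P}^{*(j-1)}*\kappa_{v,Q}^{*(n-j)}*\gamma_1\big)(v).
\end{aligned}
$$

The last convolution is a probability density in $v$. Indeed, it is the density of the answers when the same analyst runs on $j-1$ records from $P$ and $n-j$ records from $Q$. Summing over $j$ gives $\int|u_n-u_0|\le n\tau$.

Next we bound the discarded mass. By (6), $\int(\lambda_Q-u_0)$ is the expectation of $1-\Psi_v(\xi)$ in the run on $Q$, given the seed. The run uses the three parts of the noise only through their sum. Conditionally on $(\omega,v,\xi)$, the vector $\xi''$ therefore has its conditional law given $\xi$ alone. Equations (4) and (7) now give

$$
\mathbb E_\omega\int(\lambda_Q-u_0)\le\Gamma/\tau^2 .
$$

Since $(\lambda_Q-\lambda_P)_+\le(\lambda_Q-u_0)+|u_0-u_n|$, we obtain $\mathrm{TV}(V^P,V^Q)\le\Gamma/\tau^2+n\tau$. Optimizing over $\tau>0$,

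$$
\mathrm{TV}(V^P,V^Q)^3\le\tfrac{27}4\,n^2\,\Gamma. \tag{8}
$$

**Step 4: making the function bounded.** We use the Gaussian rounding behind the little Grothendieck inequality (Rietz, 1974). Let $(G(x))_{x\in\mathcal X}$ be a centered Gaussian vector with the same covariance as $K$. Let $\mathcal F_Q$ be the law of

$$
f(x)=\sqrt{\operatorname{Var}K(x)/\chi}\;\operatorname{sign}G(x).
$$

This law does not depend on $P$, and $|f|\le1$ by (5).

Gaussian regression gives $\mathbb E[f(x)G(x')]=\sqrt{2/(\pi\chi)}\;\mathbb E[G(x)G(x')]$. Also $\mathbb E(PG-QG)^2=\Gamma$, because $PK-QK$ has mean zero. Therefore

$$
\mathbb E\big[(Pf-Qf)(PG-QG)\big]=\sqrt{2/(\pi\chi)}\;\Gamma .
$$

The Cauchy–Schwarz inequality yields $\Gamma\le\frac\pi2\chi\,\mathbb E(Pf-Qf)^2$. Substituting in (8) concludes the proof, as $27\pi/8<11$. ∎

The theorem also covers per-record randomness, such as data augmentation. Append an independent random tag to each record, require boundedness for every tag, and average $f$ over the tag. Correlated-noise mechanisms accounted without amplification (Kairouz et al., 2021) are covered as well. For them, $g_t(x)$ consists of linear combinations of the record's gradients so far.

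### 3.3 $(\epsilon,\delta)$-DP Implications

We now express $\rho$ in terms of the filter's budget.

**Proposition 1 (Filters Enforce Boundedness).** *Suppose that each admitted step satisfies $|g_t|\le1/\sigma_t$, is charged at least $\epsilon_\alpha(q_t,\sigma_t)$, and has either $\sigma_t\ge\sigma_0$ or $q_t=1$. Let $C_0=10e^{9/\sigma_0^2}$, or $C_0=10$ if all admitted steps have $q_t=1$.*

1. *Under a filter of order $\alpha\ge2$, the analyst is $\rho$-bounded with $\rho=3C_0\,\epsilon_{\rm RDP}/\alpha$.*
2. *Under the filter over the Rényi curve with target $(\epsilon,\delta)$ and $\epsilon\le\log(1/\delta)$, the analyst is $\rho$-bounded with $\rho=3C_0\,\epsilon^2/(4\log(1/\delta))$.*

*Proof.* For $u\ge0$ we have $e^{10u}-1\le10e^{9u}(e^u-1)$ and $\log(1+C_0u)\le C_0\log(1+u)$. Thus $c_t(x)\le C_0\,\epsilon_2(q_t,\sigma_t)$ when $\sigma_t\ge\sigma_0$. When $q_t=1$, we have directly $c_t(x)\le10/\sigma_t^2=10\,\epsilon_2(1,\sigma_t)$.

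For an integer $\alpha\ge2$, expanding the $\alpha$-th moment of the likelihood ratio gives

$$
e^{(\alpha-1)\epsilon_\alpha(q,\sigma)}=\mathbb E\prod_{1\le a<b\le\alpha}e^{B_aB_b/\sigma^2},
$$

with independent $B_a\sim\mathrm{Bernoulli}(q)$. The factors are nonnegative increasing functions of independent bits. By Harris's inequality, the expectation is at least the product of the expectations, which is $e^{\binom\alpha2\epsilon_2}$. Hence $\epsilon_\alpha\ge\alpha\epsilon_2/2$. Monotonicity in the order gives $\epsilon_\alpha\ge\alpha\epsilon_2/3$ for all real $\alpha\ge2$, and the first claim follows.

For the second claim, let $L=\log(1/\delta)$. On any path with an admitted step, some order $\alpha$ has total charge at most $\epsilon-L/(\alpha-1)$. This number is nonnegative, so $\alpha\ge2$. On that path,

$$
\sum_tc_t(x)\le\frac{3C_0}\alpha\Big(\epsilon-\frac L\alpha\Big)\le\frac{3C_0\,\epsilon^2}{4L}.\qquad∎
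$$

For fixed $\sigma_0$, $\delta\le1/e$ and $\epsilon^2\le\log(1/\delta)$, we conclude that

$$
\chi=O\big(\epsilon^2/\log(1/\delta)\big). \tag{9}
$$

The proof applies separately to each record, so it also covers the individual filter of Feldman and Zrnic (2021).

## 4. Simulating DP-SGD

Theorem 1 compares a run with a run on a fixed reference distribution. We now use it to find a reference distribution on which the whole run can be reproduced.

### 4.1 The Simulation Setup

The simulator in Algorithm 2 maintains a guess $Q_j$ for the unknown $P$. If DP-SGD behaves differently on $Q_j$ and $P$, then Theorem 1 supplies a query that improves the guess. This use of a reference distribution follows Feldman (2017).

> **Algorithm 2.** $\mathrm{Simulate}(A,n,N)$
>
> For $j=1,\dots,N$: draw $f_j\sim\mathcal F_{Q_j}$, obtain an estimate of $Pf_j$, and update $Q_j$ to $Q_{j+1}$.
>
> Draw $J$ uniformly from $\{1,\dots,N\}$ and set $\widehat Q=Q_J$.
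>
> Output the view of Algorithm 1 on $n$ synthetic records from $\widehat Q$.

### 4.2 Analysis

**Theorem 2 (Simulation).** *Fix a $\rho$-bounded analyst on $n$ records and $\beta\in(0,1)$. Let $M=11\chi n^2/\beta^3$. Algorithm 2 can be implemented so that $\mathbb E\,\mathrm{TV}(V^P,V^{\widehat Q})\le\beta$, in each of the following ways.*

1. *For every $P$, with $\lceil4M\log|\mathcal X|\rceil$ statistical queries of tolerance $(2M)^{-1/2}$.*
2. *For every $P$, by a local protocol with $\lceil32M^2\log|\mathcal X|\rceil$ users.*
3. *For every $P$ in a given finite family $\mathcal P$, by a local protocol with $\lceil18M\log|\mathcal P|\rceil$ users.*

*In each case, the law of the output is within total variation distance $\beta$ of $V^P$.*

*Proof.* We may assume $|\mathcal X|,|\mathcal P|\ge2$. Let $\Delta_j=Pf_j-Q_jf_j$. By Theorem 1 and Jensen's inequality, it suffices to show that

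$$
\frac1N\sum_{j=1}^N\mathbb E\Delta_j^2\le\frac1M. \tag{10}
$$

In the first two cases, take $Q_1$ uniform and $Q_{j+1}(x)\propto Q_j(x)e^{s_jf_j(x)}$. Hoeffding's lemma gives

$$
\mathrm{KL}(P\|Q_{j+1})-\mathrm{KL}(P\|Q_j)\le-s_j\Delta_j+s_j^2/2 .
$$

The divergence is nonnegative and starts at most at $\log|\mathcal X|$, so

$$
\sum_j\big(s_j\Delta_j-s_j^2/2\big)\le\log|\mathcal X|. \tag{11}
$$

*Case 1.* Let $s_j$ be the oracle's answer minus $Q_jf_j$, so that $(s_j-\Delta_j)^2\le1/(2M)$. The $j$-th term of (11) equals $\big(\Delta_j^2-(s_j-\Delta_j)^2\big)/2$. The average of $\Delta_j^2$ is therefore at most $2\log|\mathcal X|/N+1/(2M)$, which gives (10).

*Case 2.* User $j$ sends a bit $b_j\in\{\pm1\}$ with mean $f_j(x_j)/3$. This message is $(\log2)$-DP. Let $s_j=(3b_j-Q_jf_j)/(16M)$. Given the past and $f_j$, its mean is $\Delta_j/(16M)$, and $s_j^2\le1/(16M^2)$. By (11), the left side of (10) is at most $16M\log|\mathcal X|/N+1/(2M)\le1/M$.

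*Case 3.* Use the same messages. Let $\pi_j$ be the posterior on $\mathcal P$ under a uniform prior, and let $Q_j=\sum_{P'}\pi_j(P')P'$. Then

$$
\pi_{j+1}(P)=\pi_j(P)\,\frac{1+b_jPf_j/3}{1+b_jQ_jf_j/3}.
$$

Given the past and $f_j$, the expected increase of $\log\pi_j(P)$ is the KL divergence between two bits whose means differ by $\Delta_j/3$. By Pinsker's inequality it is at least $\Delta_j^2/18$. Since $\log\pi_j(P)$ starts at $-\log|\mathcal P|$ and never exceeds zero, $\sum_j\mathbb E\Delta_j^2\le18\log|\mathcal P|$. This gives (10).

The last statement of the theorem follows from convexity of total variation. ∎

In the other direction, noisy sums answer adaptive statistical queries from polynomially many records (Blum et al., 2005; Bassily et al., 2016). At a constant budget, Algorithm 1, the SQ model and local privacy therefore solve the same statistical problems with resources polynomial in the record length.

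### 4.3 Privacy Odometers

Early stopping does not avoid this conclusion. Suppose the steps are as in Proposition 1, and that an odometer's total charge at some fixed order $\alpha\ge2$ stays below $\epsilon_{\rm RDP}$ with probability $1-\beta'$ under $P$. As in Lécuyer (2021), truncate the analyst just before it would exceed this level. The truncated analyst obeys a filter, and its run agrees with the original with probability at least $1-\beta'$. Theorem 2 then simulates the original run with error $\beta+\beta'$.

## 5. Applications to DP Deep Learning

A record is now a pair $(z,\ell)$ of an input and a label $\ell\in\{\pm1\}$. Inputs follow a known distribution $\mu$, and we write $\langle u,u'\rangle_\mu=\mathbb E_\mu[uu']$. For a function $\varphi$ with values in $[-1,1]$, let $P_\varphi$ be the distribution with $\mathbb E[\ell\mid z]=\varphi(z)$. A learner outputs a predictor $\hat h$ with values in $[-1,1]$.

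Our reference distribution is $Q=P_0$, whose labels are random. With $\bar f(z)=\frac12\big(f(z,1)-f(z,-1)\big)$, we have

$$
P_\varphi f-Qf=\langle\varphi,\bar f\rangle_\mu. \tag{12}
$$

### 5.1 Finding Relevant Features

**Setup.** Let $h_1,\dots,h_m$ be $\pm1$-valued functions that are orthogonal under $\mu$, with $m\ge24$. Let $\theta\in(0,1]$. The data follow $P_j=P_{\theta h_j}$ for an unknown $j$. For every $j$, the learner must achieve $\langle\hat h,h_j\rangle_\mu\ge\frac12$ with probability at least $\frac23$.

**Corollary 1 (Square-Root Law).** *Every $\rho$-bounded analyst that solves this problem uses*

$$
n\ge\frac1\theta\sqrt{\frac m{88\chi}}
$$

*records. A single $\rho$-bounded full-batch step solves it with*

$$
n=O\Big(\frac1\theta\sqrt{\frac{m\log m}\rho}+\frac{\log m}{\theta^2}\Big).
$$

*Proof.* By Bessel's inequality, a predictor can be successful for at most four indices $j$. Under $Q$, the success probability averaged over $j$ is thus at most $4/m\le\frac16$. Hence the average of $\mathrm{TV}(V^{P_j},V^Q)$ is at least $\frac12$. By (12) and Bessel's inequality again,

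$$
\sum_j(P_jf-Qf)^2\le\theta^2\qquad\text{whenever }|f|\le1. \tag{13}
$$

Averaging Theorem 1 over $j$ and applying Jensen's inequality gives $\frac18\le11\chi n^2\theta^2/m$.

For the upper bound, take $g(z,\ell)=\sqrt{\rho/(10m)}\;\ell\,(h_1(z),\dots,h_m(z))$, and select the largest coordinate of the answer. After rescaling, the correct coordinate has mean $\theta$ and the others have mean $0$. Each is subgaussian with variance proxy $1/n+10m/(\rho n^2)$. A union bound concludes the proof. ∎

**Results.** For $\rho\le1$ the two bounds match up to a factor $\sqrt{\log m}$, apart from the term $\log m/\theta^2$, which is needed even without privacy. In the regime of (9), the lower bound is $\Omega\big(\sqrt{m\log(1/\delta)}/(\theta\epsilon)\big)$.

The table compares DP-SGD with the exponential mechanism (Kasiviswanathan et al., 2011). Inputs are uniform on $\{\pm1\}^d$, and $\theta$, $s$ and the privacy budget are constant.

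| Target | Exponential mechanism | Best adaptive DP-SGD |
|---|---|---|
| One coordinate | $O(\log d)$ | $\tilde\Theta(\sqrt d)$ |
| Parity of $s$ coordinates | $O(\log d)$ | $\tilde\Theta(d^{s/2})$ |
| Arbitrary parity | $O(d)$ | $\tilde\Theta(2^{d/2})$ |

The first row shows that the familiar $\sqrt d$ cost of DP-SGD cannot be removed by pruning, sparsification or architecture search, as long as these are driven by noisy sums.

**Tightness of the general bounds.** The quadratic dependence on $n$ in Theorem 2(3) is optimal up to logarithms. For $\theta=1$ and $\rho\le1$, DP-SGD solves the problem above with $\chi n^2=O(m\log m)$. A local protocol needs $\Omega(m)$ users, by the following standard argument. The likelihood of a local message, divided by its mean under $Q$, lies in $[1/e,e]$. By (13), the $\chi^2$ divergence of the message's law under $Q$ from its law under $P_j$ is at most $e^3/m$ on average over $j$. The chain rule bounds the average KL divergence between transcripts by $e^3N/m$.

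An exponential dependence on $\rho$ is also necessary. Corollary 1 shows that learning parities from polynomially many records requires $\rho=\Omega(d)$. Conversely, with $\rho=O(d)$, a one-hot encoding of the records reveals the whole dataset with high probability, and Gaussian elimination then learns a noiseless parity.

### 5.2 Adaptive Training versus One Gradient Step

**Setup.** Let $\mathcal H$ be a finite class of functions with values in $[-1,1]$, and let $\eta\in(0,1]$. An algorithm *learns $\mathcal H$ agnostically to accuracy $\eta$* if, for every $\varphi$, with probability at least $\frac23$,

$$
\langle\varphi,\hat h\rangle_\mu\ge\max_{h\in\mathcal H}\langle\varphi,h\rangle_\mu-\eta .
$$

Let $R_\eta$ be the smallest $R$ for which there exist a Euclidean feature map $\Phi$ with $|\Phi(z)|\le1$, and vectors $w_h$ with $|w_h|\le R$, such that

$$
\mathbb E_\mu\big|h(z)-\langle w_h,\Phi(z)\rangle\big|\le\eta\qquad\text{for all }h\in\mathcal H .
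$$

This quantity measures how well a linear model on fixed features can represent $\mathcal H$. It turns out to govern the sample complexity of adaptive DP-SGD.

**Theorem 3 (One Step Suffices).** *Let $L=\log(2|\mathcal H|)$.*

1. *If a $\rho$-bounded analyst learns $\mathcal H$ agnostically to accuracy $\eta$ from $n$ records, then $R_{2\eta}\le25\,n\sqrt\chi+3/\eta$.*
2. *A single $\rho$-bounded full-batch step learns $\mathcal H$ agnostically to accuracy $6\eta$ from $O\big(R_\eta(\sqrt{L/\rho}+L)/\eta+L/\eta^2\big)$ records.*

*Proof.* For the first claim, let $f\sim\mathcal F_Q$, and let $\hat h_0$ be the learner's output on data from $Q$. Let the random function $u$ equal $\bar f$ or $\hat h_0$, each with probability $\frac12$. Choose $\Phi$ with Gram matrix $\langle\Phi(z),\Phi(z')\rangle=\mathbb E[u(z)u(z')]$. Then $|\Phi|\le1$, and

$$
\big|\mathbb E_\mu[\varphi\Phi]\big|^2=\tfrac12\,\mathbb E\langle\varphi,\bar f\rangle_\mu^2+\tfrac12\,\mathbb E\langle\varphi,\hat h_0\rangle_\mu^2 .
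$$

Suppose that $\langle\varphi,h\rangle_\mu>2\eta$ for some $h\in\mathcal H$. Under $P_\varphi$, the event $\langle\varphi,\hat h\rangle_\mu\ge\eta$ has probability at least $\frac23$. There are two cases.

- If $\mathrm{TV}(V^{P_\varphi},V^Q)\le\frac13$, this event has probability at least $\frac13$ under $Q$. Then $\mathbb E\langle\varphi,\hat h_0\rangle_\mu^2\ge\eta^2/3$.
- Otherwise, Theorem 1 and (12) give $\mathbb E\langle\varphi,\bar f\rangle_\mu^2\ge1/(297\chi n^2)$.

In both cases $|\mathbb E_\mu[\varphi\Phi]|\ge1/R$, where $R=25n\sqrt\chi+3/\eta$. By the minimax theorem, for each $h\in\mathcal H$,

$$
\min_{|w|\le R}\mathbb E_\mu\big|h-\langle w,\Phi\rangle\big|=\max_{\|\varphi\|_\infty\le1}\Big(\langle\varphi,h\rangle_\mu-R\,\big|\mathbb E_\mu[\varphi\Phi]\big|\Big).
$$

The expression being maximized is nonpositive whenever $\langle\varphi,h\rangle_\mu>2\eta$, and is at most $2\eta$ otherwise. This proves the first claim.

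For the second claim, take $\Phi$ and $w_h$ that attain $R_\eta$. Make one query $g(z,\ell)=\sqrt{\rho/10}\;\ell\,\Phi(z)$, and output the $h$ that maximizes $\langle w_h,v_1\rangle$. After division by $n\sqrt{\rho/10}$, this score differs from $\langle\varphi,h\rangle_\mu$ by three terms.

- The sampling error of $\frac1n\sum_i\ell_ih(z_i)$ exceeds $\eta/2$ in absolute value with probability at most $2e^{-n\eta^2/8}$.
- The approximation error is at most $\frac1n\sum_i|h(z_i)-\langle w_h,\Phi(z_i)\rangle|$. The summands lie in $[0,R_\eta+1]$ and have mean at most $\eta$. By the Chernoff bound, their average exceeds $2\eta$ with probability at most $e^{-n\eta/(3R_\eta+3)}$.
- The privacy noise is a centered Gaussian with standard deviation at most $R_\eta\sqrt{10/\rho}/n$.

With the stated sample size, a union bound shows that all scores have error at most $3\eta$ with probability at least $\frac23$. The maximizer then has accuracy $6\eta$. ∎

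**Results.** Take $\rho\le1$ and combine the two parts. Whenever some adaptive run reaches accuracy $\eta$ from $n$ records, one step with the same $\rho$ reaches accuracy $12\eta$ from

$$
O\Big(\frac{Ln}\eta+\frac L{\eta^2\sqrt\rho}\Big)
$$

records. Up to sign and scale, $\ell\,\Phi(z)$ is the gradient at zero of the squared loss of a linear model. Its features are chosen without looking at the private data, and the final choice of $h$ is post-processing. In this setting, feature learning, repeated epochs, and adaptive noise and batch sizes together save at most a factor $O(L/\eta)$, apart from the additive term.

## 6. Related Work

Rogers et al. (2016) introduced privacy filters and odometers. The Rényi filter is due to Feldman and Zrnic (2021) and Lécuyer (2021), and Step 1 of our main proof is their argument. Whitehouse et al. (2023), Regehr et al. (2026) and Tran et al. (2026) study how tightly adaptive compositions can be accounted. Our results concern the utility of the algorithms that a filter admits.

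The closest lower bounds are those of Cheu and Ullman (2021). They prove $\Omega(\sqrt d)$ for selection and $\Omega(2^{d/2})$ for agnostic parity learning, for one-pass pan-private algorithms and robust shuffle protocols. We borrow their strategy of replacing one record at a time, and their way of measuring a family by its average squared correlation with bounded functions. Their proof uses the fact that each record is read once. Lemma 1 is what allows unlimited adaptive reuse of the records in our model.

Abbe and Sandon (2020) and Abbe et al. (2021) relate gradient methods to the SQ model when noise or rounding is large enough to hide the sampling error. Their bounds depend on the numbers of steps and parameters, and ours depend on neither. Kasiviswanathan et al. (2011) proved that local privacy and the SQ model are equivalent. To our knowledge, no earlier polynomial SQ simulation covers multi-pass DP-SGD at a constant privacy budget.

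Leeman and Manurangsi (2025) perform selection among $m$ candidates with error $\tilde O(\log m)$, using adaptive Gaussian queries that are not sums over records. Together with Corollary 1, this shows that the limitation of DP-SGD comes from summing per-example contributions.

The updates in Theorem 2 are standard multiplicative weights and Bayesian prediction; see Hardt and Rothblum (2010) and Feldman (2017). The duality between agnostic SQ learning and $L^1$ approximation used in Theorem 3 appears in Dachman-Soled et al. (2015) and Diakonikolas et al. (2021). The one-step algorithm is an approximate factorization mechanism in the sense of Edmonds et al. (2020). Tramèr and Boneh (2021) observed that linear models on fixed features can outperform end-to-end private training. Theorem 3 proves a worst-case counterpart of this observation.

## 7. Conclusion

We have bounded what DP-SGD can learn under a Rényi filter or odometer, for arbitrary models and adaptation policies. Every such run can be simulated by statistical queries. On a finite family of distributions, its advantage over local privacy is at most quadratic, up to the logarithm of the family's size, and this advantage is attained. General private algorithms can need exponentially fewer records. Closing that gap requires some operation on the data other than these noisy sums, such as private selection.

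Our results have three limits. First, the constant in Proposition 1 is large and deteriorates as the noise multiplier of subsampled steps tends to zero. The bounds therefore describe scaling, and they leave room for the constant-factor gains seen in experiments. Second, the simulations need not be computationally efficient. Third, for unrestricted distributions our local simulation uses $O(n^4\log|\mathcal X|)$ users, and we do not know whether $O(n^2)$ suffice.
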